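# Identifying the Generalized Additive Partial-Mastery Cognitive Diagnosis Model from a Test of Nearly Minimal Length

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized additive partial-mastery cognitive diagnosis model (GaPM-CDM) describes $J$ binary responses through $K$ continuous attributes joined by a Gaussian copula. Its item response functions are mixtures of monotone functions, represented in a sieve with $L$ knots. The existing theory gives generic identifiability for a step-function sieve when $J\ge 2KL+1$. This paper determines the required test length up to an absolute additive constant. In the exploratory setting, the shortest generically identifiable test has $\log_2\{K^2+KL\log_2(2KL)\}+O(1)$ items, and 23 items beyond the parameter-counting bound always suffice. The result holds for every placement of the knots. It covers both the step sieve and the piecewise linear sieve used for estimation, and it identifies the copula correlation matrix together with the item parameters. In the confirmatory setting, $O(\log(2KL))$ items per attribute suffice for every **Q**-matrix.

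## 1. Introduction

Cognitive diagnosis models (CDMs) infer a profile of skills or traits from answers to test items. The partial-mastery CDMs (PM-CDMs) of Shang et al. (2021) let each attribute vary over the unit interval. Cárdenas-Hurtado et al. (2025) introduced the GaPM-CDM, in which each item response function (IRF) is a weighted average of unknown monotone functions of the attributes. This flexibility brings many parameters, and it is natural to ask how long a test must be to determine them.

The closest earlier result is due to Cárdenas-Hurtado et al. (2025). They replace the monotone functions by step functions with $L$ knots, which turns the model into a restricted latent class model. Adapting Gu and Xu (2020), who build on Kruskal (1977) and Allman et al. (2009), they show that the weights and step heights are generically identifiable if each attribute has $2L$ items assigned to it alone and is measured by one further item. In the exploratory setting this means $J\ge 2KL+1$. Their result does not cover the piecewise linear sieve that is fitted in practice. It treats the copula only through the class probabilities that it induces.

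Later work on related models also uses tests whose length is at least linear in $K$. Wu et al. (2026) prove local identifiability of parametric PM-CDMs with $K\ge2$, including the copula, when each attribute has three pure items. Zhang et al. (2026) identify ordered discrete attributes with $L+1$ levels from $2K\lceil\log_2(L+1)\rceil+1$ suitably designed items. They also note that an unrestricted class distribution cannot be recovered from fewer than $K\log_2(L+1)$ binary items. A substantially shorter test must therefore exploit the latent distribution. For continuous factor models, Cui and Xu (2026) show that exact identifiability fails when this distribution is unrestricted.

This paper shows that counting parameters gives the correct test length for the GaPM-CDM, up to an additive constant. The length is logarithmic in both $K$ and $L$. The conclusion is global, includes the correlation matrix, and holds for both sieves. We also give a confirmatory condition that is weaker than the earlier one whenever $L\ge9$.

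The proof first shows that a core set of items has a Jacobian of full rank when the attributes are independent. Four more items then remove all remaining solutions. Several ingredients have precedents.

- Separating tangent spaces by codes and rescaling goes back to Catalisano et al. (2002) and Draisma (2008). Cueto et al. (2010) used it to compute dimensions of restricted Boltzmann machines.
- The symmetry argument for the correlations is a form of the linear rank bound for symmetric graph matroids (Kalai, 1990; Garamvölgyi, 2024).
- The zero counting uses classical Bernoulli and Euler splines (Schoenberg, 1973).
- The confirmatory condition is a variant of cover-freeness (Kautz and Singleton, 1964).
- Obtaining uniqueness from a few additional generic measurements is in the spirit of Sontag (2002).

Section 2 describes two designs that motivate the question. Section 3 reviews the model and states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Material that follows.

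## 2. Motivating designs

### 2.1 Patient-reported Outcomes

Cárdenas-Hurtado et al. (2025) fit an exploratory model to the PROMIS social-health data, with $J=56$, $K=5$ and a piecewise linear sieve with $L=19$. Even for step functions, their condition would require 191 items. Proposition 3.1 shows that 30 items suffice for the model that was fitted. Table 1 shows how slowly this number grows with $K$.

**Table 1.** Exploratory test lengths for $L=19$.

| $K$ | Earlier sufficient length (step) | Sufficient by Proposition 3.1 (both sieves) | Necessary (linear) |
|---|---|---|---|
| 5 | 191 | 30 | 10 |
| 20 | 761 | 32 | 13 |
| 100 | 3801 | 35 | 16 |

### 2.2 Tests with a Known Q-matrix

On the same grid, the earlier confirmatory condition assigns 38 items to each attribute and requires one further item measuring it. Proposition 3.2 replaces these numbers by 15 and four. It also covers designs in which the attributes share their items.

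## 3. Identifiability of the GaPM-CDM

### 3.1 Review of GaPM-CDM

Let $\mathbf Z\sim N_K(\mathbf 0,\Sigma)$, where $\Sigma$ is a positive definite correlation matrix, and let $U_k=\Phi(Z_k)$. Given $\mathbf U$, the responses $Y_1,\dots,Y_J$ are independent Bernoulli variables with success probabilities

$$
\pi_j(\mathbf U)=\sum_{k=1}^K\alpha_{jk}q_{jk}\,g_{jk}(U_k),\qquad g_{jk}=\sum_{l=1}^d\theta_{jk,l}\,b_l .
$$

The binary matrix $\mathbf Q=(q_{jk})$ is given and has no zero row. In the exploratory setting all its entries are one. The vectors $(\alpha_{jk}:q_{jk}=1)$ and $(\theta_{jk,l}:l\le d)$ are probability vectors.

Fix any knots $0=\kappa_0<\kappa_1<\dots<\kappa_{L+1}=1$, with $L\ge1$. We call the intervals between successive knots *cells*. The two sieves are:

- **Step sieve:** $d=L$ and $b_l(u)=\mathbf 1(u\ge\kappa_l)$.
- **Linear sieve:** $d=L+1$ and $b_l(u)=\min\{1,\max\{0,(u-\kappa_{l-1})/(\kappa_l-\kappa_{l-1})\}\}$.

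Every statement below applies to both. The parameter $\Theta$ consists of $\Sigma$ and of those $\alpha_{jk}$ and $\theta_{jk,l}$ for which $q_{jk}=1$.

**Definition (Generic identifiability).** The model is generically identifiable if, for Lebesgue-almost every $\Theta$, every parameter $\Theta'$ with the same response distribution is obtained from $\Theta$ by permuting the attributes.

The competitor $\Theta'$ need not be generic, and it may have zero weights or increments. When all weights of $\Theta$ are positive, the permutation can only exchange attributes with identical columns of $\mathbf Q$.

### 3.2 Exploratory Setting

The exploratory model has $J(Kd-1)+\binom K2$ free parameters. Define

$$
J_0=\min\Big\{J\ge1:\ 2^J-1\ge J(Kd-1)+\tbinom K2\Big\}.
$$

Solving this inequality gives $J_0=\log_2\{K^2+KL\log_2(2KL)\}+O(1)$, uniformly in $K$ and $L$.

**Proposition 3.1 (Exploratory test length).** Let $K$, $L$ and the knots be arbitrary.

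(a) If $J<J_0$, almost every parameter shares its response distribution with a continuum of other parameters.

(b) Let $r$ be a positive integer with

$$
2^r\ge192\,Kdr\qquad\text{and}\qquad 2^r\ge4K^2. \tag{1}
$$

Then the model is generically identifiable for every $J\ge r+11$.

(c) In particular, the model is generically identifiable for every $J\ge J_0+23$.

**Remark 3.1 (Number of knots).** The condition $J\ge2KL+1$ permits about $J/(2K)$ knots. Provided that $4K^2\le2^{J-11}$, part (b) permits a sieve dimension of order $2^J/(JK)$. Counting parameters shows that this order is the largest possible.

### 3.3 Confirmatory Setting

Let $\mathcal J_k=\{j:q_{jk}=1\}$. Put

$$
h(n)=2^{\,n-\lceil\log_2(n+1)\rceil},\qquad n_d=\min\{n\ge1:h(n)\ge d\}.
$$

The function $h$ is nondecreasing and satisfies $2^n/(2n)\le h(n)\le 2^n/(n+1)$. Hence $n_d=\log_2d+\log_2\log_2(2d)+O(1)$.

**Condition 3.1 (Q-matrix structure).** For each $k$ there are disjoint sets $\mathcal C_k,\mathcal Y_k\subseteq\mathcal J_k$, with union $\mathcal R_k$, such that:

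1. $|\mathcal Y_k|\ge n_d$.
2. $|\mathcal C_k\setminus\bigcup_{a\in I}\mathcal R_a|\ge6$ for every set $I$ of at most two attributes other than $k$, including the empty set.
3. $|\mathcal J_k\setminus\bigcup_{a=1}^K\mathcal R_a|\ge4$.

**Proposition 3.2 (Confirmatory designs).** Under Condition 3.1, the model is generically identifiable. The condition holds in each of the following cases.

(a) There are pairwise disjoint sets $\mathcal R_k\subseteq\mathcal J_k$ of size $n_d+6$, and every attribute is measured by four items outside their union.

(b) Every column of $\mathbf Q$ has at least $C\log(2Kd)$ ones, where $C$ is an absolute constant.

**Remark 3.2 (Comparison of conditions).** For $L\ge9$ we have $n_d+10\le2L$, because $h(8)=16$ and $h(n+2)\ge2h(n)$. Every design covered by Cárdenas-Hurtado et al. (2025) then satisfies (a). In case (b) the positions of the ones are arbitrary. The order $\log(2Kd)$ there cannot be reduced, as Proposition 3.1(a) shows for the all-ones matrix.

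## 4. Discussions

For both sieves, the shortest generically identifiable exploratory test has between $J_0$ and $J_0+23$ items. We have not optimized the constant, and the exact threshold remains open. For small $KL$, the count $2KL+1$ is below ours, so the earlier result remains useful there for the step sieve. Our conditions cover the PROMIS design, but not the 20-item simulations or the English test in Cárdenas-Hurtado et al. (2025).

The results assume that $K$ and the knots are given. As in the earlier work, a parameter with exactly zero weights may belong to the exceptional set of the exploratory model. Proposition 3.2 treats such zeros when their positions are known. Finally, the proof uses cumulants of high order, and it gives no bound on the sample size needed for accurate estimation from so short a test.

---

# Supplementary Material: Theoretical results

## A. Reduction to a rank condition

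Let $V=\operatorname{span}(b_1,\dots,b_d)$. Let $\mathcal V$ be the $Kd$-dimensional space of functions $\sum_kv_k(U_k)$ with $v_k\in V$. Let $\mathcal V_j$ be its subspace involving only attributes with $q_{jk}=1$. Elements of these spaces vanish at the origin, and one that is constant almost everywhere is zero.

We parametrize item $j$ by the coefficients $a_{jkl}=\alpha_{jk}\theta_{jk,l}$ of $\pi_j$. On the interior this change of coordinates is a diffeomorphism. The admissible IRFs form a simplex $\Delta_j$, with affine hull $\mathcal H_j=\{v\in\mathcal V_j:v(1,\dots,1)=1\}$. The response distribution is equivalent to the moments

$$
P_S=\mathbb E_\Sigma\prod_{j\in S}\pi_j,\qquad S\subseteq\{1,\dots,J\}.
$$

For a nonempty item set $\mathcal B$, consider the real-analytic map

$$
\Psi:\big((\pi_j)_{j\in\mathcal B},\Sigma\big)\longmapsto(P_S)_{S\subseteq\mathcal B},
$$

where each $\pi_j$ ranges over all of $\mathcal V$. Call $\mathcal B$ *regular* if the differential of $\Psi$ is injective at some point with $\pi_j\in\mathcal V_j$ for all $j\in\mathcal B$. That point need not satisfy any sign or sum constraint.

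The results of Section 3 rest on three statements.

**Proposition A.1.** If $\mathcal B$ is regular and each attribute is measured by at least four items outside $\mathcal B$, the model is generically identifiable.

**Proposition A.2.** In the exploratory setting, a set of $r+7$ items is regular whenever $r$ satisfies (1).

**Proposition A.3.** Under Condition 3.1, the set $\bigcup_k\mathcal R_k$ is regular.

We deduce the main results first. The three statements are proved in Sections B to E.

**Proof of Proposition 3.1.** For (a), the interior of the parameter space is connected and has dimension greater than $2^J-1$. The analytic map to the response distribution attains its maximal rank on an open set of full measure. By the constant rank theorem, its fibers have positive dimension there.

Part (b) follows from Propositions A.1 and A.2.

For (c), the definition of $J_0$ gives

$$
Kd\le2^{J_0},\qquad J_0Kd\le2^{J_0}+J_0-1\le2\cdot2^{J_0},\qquad K^2\le4\cdot2^{J_0}.
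$$

With $r=J_0+12$, we obtain $192Kdr\le192\cdot14\cdot2^{J_0}\le2^r$ and $4K^2\le2^r$. ∎

**Proof of Proposition 3.2.** Identifiability follows from Propositions A.1 and A.3. In case (a), split each $\mathcal R_k$ into parts of sizes $6$ and $n_d$.

In case (b), let $M$ be the smallest column sum. Give the items independent uniform labels in $\{0,1,2\}$. Let $\mathcal Y_k$ consist of the items of $\mathcal J_k$ with label 1. Put each item of $\mathcal J_k$ with label 2 into $\mathcal C_k$ with probability $1/3$, independently over items and attributes.

Each count in Condition 3.1 is then a sum of at least $M$ independent indicators, each with success probability at least $\frac13\cdot\frac13\cdot\frac49=\frac4{81}$. By the Chernoff bound, it falls below $2M/81$ with probability at most $e^{-M/162}$. There are at most $3K^3$ counts, and $n_d=O(\log(2d))$. For a large enough absolute constant $C$, all the requirements therefore hold with positive probability. ∎

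## B. Proof of Proposition A.1

**Step 1: the core has countably many solutions.** Let $\Omega$ be the product of the spaces $\mathcal H_j$, $j\in\mathcal B$, with the set of positive definite correlation matrices. Let $\mathcal N\subseteq\Omega$ be the set where the differential of the unconstrained map $\Psi$ is not injective.

Multiplying one $\pi_j$ by a nonzero scalar does not change the rank of this differential. After a small perturbation and a rescaling, regularity therefore gives a point of $\Omega\setminus\mathcal N$. So $\mathcal N$ is a proper analytic subset of the connected manifold $\Omega$, and it is null.

Since $\Psi$ is locally Lipschitz, $\Psi(\mathcal N)$ has Hausdorff measure zero in dimension $\dim\Omega$. On $\Omega\setminus\mathcal N$ the map is an immersion, hence locally bi-Lipschitz. It follows that $\Omega\cap\Psi^{-1}(\Psi(\mathcal N))$ is null. For almost every $\omega\in\Omega$, the fiber through $\omega$ in $\Omega$ thus avoids $\mathcal N$. This fiber is discrete, and so it is countable.

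For $\omega\notin\mathcal N$, the linear map

$$
\mathcal M_\omega v=\Big(\mathbb E_\Sigma\Big[v\prod_{j\in S}\pi_j\Big]\Big)_{S\subseteq\mathcal B},\qquad v\in\mathcal V,
$$

is injective. Indeed, if $\mathcal M_\omega v=0$, then perturbing a single core item by $v$ is in the kernel of the differential.

**Step 2: a persistent competitor is linear.** Fix an admissible $\omega$ as in Step 1, and a point $\omega'=((\pi_j')_{j\in\mathcal B},\Sigma')$ of its fiber. Let $\mathcal G(\omega')$ be the set of interior points $(\pi_e)_{e\notin\mathcal B}$ of $\prod_e\Delta_e$ for which some admissible $(\pi'_e)_{e\notin\mathcal B}$ makes the two full response distributions equal. This set is relatively closed, since the simplices are compact. Suppose that it has positive measure.

On $\mathcal G(\omega')$ we have $\mathcal M_\omega\pi_e=\mathcal M_{\omega'}\pi'_e$. The linear subspace $\{v:\mathcal M_\omega v\in\operatorname{range}\mathcal M_{\omega'}\}$ therefore meets each $\mathcal H_e$ in a set of positive measure. So it contains each $\mathcal V_e$, and these spaces span $\mathcal V$. Consequently $\Gamma=\mathcal M_{\omega'}^{-1}\mathcal M_\omega$ is a linear bijection of $\mathcal V$, and $\pi'_e=\Gamma\pi_e$.

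For each set $I$ of items outside $\mathcal B$, the identity

$$
\mathbb E_{\Sigma'}\prod_{e\in I}\Gamma\pi_e=\mathbb E_\Sigma\prod_{e\in I}\pi_e
$$

is polynomial and holds on a set of positive measure. It thus holds on $\prod_e\mathcal H_e$, and by multilinearity on $\prod_e\mathcal V_e$.

Each attribute is measured by four items outside $\mathcal B$. Hence any four single-attribute functions can be assigned to distinct such items that measure the respective attributes. Writing $\xi_{kl}=\Gamma\, b_l(U_k)$, we obtain

$$
\mathbb E_{\Sigma'}\,G\big((\xi_{kl})_{k,l}\big)=\mathbb E_\Sigma\, G\big((b_l(U_k))_{k,l}\big)\quad\text{for all polynomials }G\text{ of degree at most }4. \tag{B.1}
$$

**Step 3: the linear map is a relabeling.** In both sieves, $(1-b_l)b_{l'}=0$ for $l<l'$. In the step sieve this also holds for $l=l'$. Apply (B.1) to the squares of these expressions. Since the copula density is positive,

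$$
(1-\xi_{kl})\,\xi_{kl'}=0\quad\text{almost everywhere} \tag{B.2}
$$

for the same pairs $l,l'$. We claim that $\xi_{kl}=b_l(U_{\tau(k)})$ for some map $\tau$.

*Step sieve.* Each $\xi_{kl}$ is nonconstant and takes only the values 0 and 1. An additive function with two nonconstant components takes at least three values, so $\xi_{kl}$ depends on one attribute. By (B.2), $\xi_{k1}\ge\dots\ge\xi_{kd}$. Nonconstant indicators of different coordinates cannot be nested, so all of them depend on the same attribute $\tau(k)$.

The sets $\{\xi_{kl}=1\}$ form a strictly decreasing chain of $d$ nonempty unions of cells, none containing the first cell. They therefore contain $d,d-1,\dots,1$ cells. Take a point of $\mathcal G(\omega')$ and an item $e\notin\mathcal B$ measuring $k$. Since $\Gamma$ is bijective, $\tau$ is injective. Thus the component of $\pi'_e$ in $U_{\tau(k)}$ is $\sum_la_{ekl}\xi_{kl}$, with all $a_{ekl}>0$. This component is nondecreasing, and the sets in the chain are its upper level sets. They are therefore intervals ending at 1, which proves the claim.

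*Linear sieve.* Here $d\ge2$, and each $\xi_{kl}$ is affine on every product of cells. Let $\mathcal S_l$ be the nonempty set of pairs (attribute, cell) on which $\xi_{kl}$ has nonzero slope. By (B.2), two different functions $\xi_{kl}$ and $\xi_{kl'}$ cannot both be nonconstant on one product of cells. So any member of $\mathcal S_l$ and any member of $\mathcal S_{l'}$ are different cells of the same attribute.

The $d$ sets $\mathcal S_l$ are thus distinct singletons belonging to one attribute $\tau(k)$. Hence $\xi_{kl}=\lambda_lb_{\varsigma(l)}(U_{\tau(k)})$ for a permutation $\varsigma$ and nonzero $\lambda_l$. For $l<l'$, (B.2) forces $\xi_{kl}=1$ on cell $\varsigma(l')$, so $\varsigma(l)<\varsigma(l')$. Therefore $\varsigma$ is the identity. First moments in (B.1) give $\lambda_l=1$, which proves the claim.

In both cases $\tau$ is a permutation, because $\Gamma$ is bijective.

**Step 4: conclusion.** The derivative of a bivariate standard normal probability $\mathbb P(Z>a,Z'>b)$ with respect to the correlation is the density at $(a,b)$, which is positive (Plackett, 1954). The function $b_1$ is a threshold indicator or an average of such indicators. So $\mathbb E_\Sigma[b_1(U_k)b_1(U_{k'})]$ is strictly increasing in $\sigma_{kk'}$, and (B.1) gives $\sigma'_{\tau(k)\tau(k')}=\sigma_{kk'}$.

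For $j\in\mathcal B$ and $v\in\mathcal V$, the definition of $\Gamma$ and (B.1) give

$$
\mathbb E_{\Sigma'}[\pi'_j\,\Gamma v]=\mathbb E_\Sigma[\pi_jv]=\mathbb E_{\Sigma'}[\Gamma\pi_j\,\Gamma v].
$$

Hence $\pi'_j=\Gamma\pi_j$. Thus, whenever $\mathcal G(\omega')$ has positive measure, every competitor arising from it is a relabeling.

For fixed $\omega$, the interior values of $(\pi_e)$ admitting any other competitor lie in a countable union of null sets $\mathcal G(\omega')$. The set of all parameters admitting such a competitor is measurable, being the projection of a $\sigma$-compact set. By Fubini's theorem it is null. ∎

## C. The Jacobian under independent attributes

### C1. Cumulant representation

Write $\pi_j=\sum_kf_{jk}(U_k)$, and call the functions $f_{jk}\in V$ *loadings*. Use commuting variables $t_j$ with $t_j^2=0$, and put $t^S=\prod_{j\in S}t_j$. Then

$$
\sum_SP_St^S=\mathbb E\exp\Big(\sum_jt_j\pi_j\Big).
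$$

Taking the logarithm does not change the rank of the differential. At $\Sigma=I$, the score for $\sigma_{kk'}$ is $Z_kZ_{k'}$. The derivative of the logarithm in the direction $(w_{jk},\dot\sigma_{kk'})$ is therefore

$$
\sum_k\frac{\mathbb E[(t\cdot w_k)e^{t\cdot f_k}]}{\mathbb E\,e^{t\cdot f_k}}+\sum_{k<k'}\dot\sigma_{kk'}\,\phi_k\phi_{k'},\qquad\phi_k=\frac{\mathbb E[Ze^{t\cdot f_k}]}{\mathbb E\,e^{t\cdot f_k}}. \tag{C.1}
$$

Here $t\cdot f_k=\sum_jt_jf_{jk}(U)$, with $U$ uniform and $Z=\Phi^{-1}(U)$.

The coefficient of $t^S$ in (C.1) defines row $S$ of a matrix. Its *item columns* correspond to the $w_{jk}$, and its *correlation columns* to the $\dot\sigma_{kk'}$. One attribute with loadings $f$ and direction $w$ contributes

$$
\Lambda_S(f;w)=\sum_{j\in S}\operatorname{cum}\big(w_j,(f_i)_{i\in S\setminus\{j\}}\big)
$$

to row $S$, where $\operatorname{cum}$ denotes the joint cumulant. We use three immediate facts.

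- **(F1)** $\Lambda_S=0$ if two items of $S$ have zero loading. Also, $\phi_k$ involves only items with nonzero loading on $k$.
- **(F2)** Adding constants to the loadings changes nothing in (C.1). Adding constants to the directions changes no row with $|S|\ge2$.
- **(F3)** The entries are polynomial in the loadings. If finitely many submatrices each have full column rank somewhere in a linear space of loadings, they do so at a common point.

### C2. A common description of the two sieves

We construct a function $s\in V+\mathbb R$ and a label $O$ independent of $s=s(U)$. The label takes $d_0\le d$ values, with probabilities $p_o>0$. The construction has two properties:

- Each $s\,\mathbf 1(O=o)$ is a function of $U$ in $V+\mathbb R$.
- Every $w\in V+\mathbb R$ satisfies

$$
\mathbb E[w\mid O,s]=\eta_O+\beta_Os,\qquad\text{and }\ \eta=\beta=0\ \text{ implies }\ w=0. \tag{C.2}
$$

*Step sieve.* Take $s=b_1$, a Bernoulli variable with mean $p=1-\kappa_1$. On $\{s=1\}$, let $O$ be the cell containing $U$. On $\{s=0\}$, draw $O$ independently from the same conditional distribution. Every $w\in V$ equals $\beta_Os$, so $\eta=0$ for such $w$.

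*Linear sieve.* Let $s$ be piecewise linear, equal to 1 at knots of even index and 0 at knots of odd index. Let $O$ be the even-indexed endpoint of the cell containing $U$, so that $d_0=\lfloor d/2\rfloor+1$. On every cell $s$ is uniform on $[0,1]$, so $s$ is independent of $O$. The function $s\mathbf 1(O=o)$ is the hat function at knot $o$.

In (C.2), $\eta_o+\beta_o$ is the value of $w$ at that knot. The number $\eta_o$ is a positively weighted average of its values at the adjacent knots. If all these vanish, then $w$ vanishes at the even knots. It also vanishes at $\kappa_1$, the only neighbor of $\kappa_0$, and then successively at $\kappa_3,\kappa_5,\dots$. This proves (C.2).

Put $\mu(x)=\mathbb Ee^{xs}$. For a power series $R$, write $\langle R\rangle_\rho=(R/\mu)^{(\rho)}(0)$. The next lemma, proved in Section E, is what makes the results valid for every choice of knots.

**Lemma C.1.**

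(a) In the step sieve, let $R=(a+bx)e^x$. If $\langle R\rangle_\rho=0$ for three consecutive integers $\rho\ge2$, then $a=b=0$.

(b) In the linear sieve, let $R=\int_0^1\varphi(u)e^{xu}\,du+ce^x$, where $\varphi(u)=au^\nu+bu^{\nu+1}$ for an integer $\nu\ge0$. Suppose $\langle R\rangle_\rho=0$ for four consecutive integers $\rho\ge2$, or for three if $c=0$. Then $\varphi$ is constant and $c=0$.

(c) In both sieves there is $g_*\in V$ such that $\chi_\rho=\operatorname{cum}(Z,g_*,\dots,g_*)$, with $\rho$ copies of $g_*$, never vanishes at two consecutive integers $\rho\ge1$.

### C3. One attribute

We use shortened Hamming codes in the following form. Assign distinct nonzero vectors of $\mathbb F_2^{\lceil\log_2(n+1)\rceil}$ to $n$ coordinates, and classify subsets by the sum of their vectors. This partitions $\{0,1\}^n$ into at most $2n$ classes. Each class has minimum distance at least three, and some class has at least $h(n)$ elements.

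**Lemma C.2.** Let $\mathcal C,\mathcal W,\mathcal X',\mathcal Y$ be disjoint item sets with $|\mathcal C|\ge3$, $|\mathcal W|=3$ and $|\mathcal Y|=n\ge1$. Let

$$
\mathcal D=\{T\subseteq\mathcal X'\cup\mathcal Y:\ |T\cap\mathcal X'|\le1\}.
$$

Assume one of the following:

(i) $d\le h(n)$.

(ii) $\mathcal X'\neq\emptyset$, and $\delta=\lceil d/|\mathcal X'|\rceil$ satisfies $\delta\le h(n)$ and $\delta n+d\le2^n$.

Then there are loadings on these items, zero on $\mathcal X'$ in case (i), for which the map $w\mapsto(\Lambda_S(f;w))_S$ is injective on directions $w_j\in V$. Here $S$ ranges only over the sets

$$
\mathcal C\cup W\cup T\quad(T\in\mathcal D),\qquad(\mathcal C\setminus\{i\})\cup W\cup T\quad(i\in\mathcal C,\ T\subseteq\mathcal Y), \tag{C.3}
$$

with $W\subseteq\mathcal W$.

**Proof.** *Step 1: interpolation points.* We find points $\gamma_1,\dots,\gamma_d\in\mathbb R^{\mathcal X'\cup\mathcal Y}$ with two properties.

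- **(I)** The values and first partial derivatives at these points are linearly independent functionals on the span of the monomials indexed by $\mathcal D$.
- **(II)** The values alone are independent on the monomials indexed by subsets of $\mathcal Y$.

The span in (I) consists of the polynomials $G_0(y)+\sum_{j\in\mathcal X'}x_jG_j(y)$, with $G_0$ and all $G_j$ multilinear. A multilinear polynomial can take arbitrary values on $\{0,1\}^n$. Prescribing its value and gradient at a vertex is equivalent to prescribing its values at that vertex and its neighbors.

In case (i), take $\gamma_o=(0,y_o)$, where the $y_o$ are distinct words of a code of distance three. Then $G_0$ supplies arbitrary values and $y$-gradients, and $G_j$ supplies arbitrary $x_j$-derivatives.

In case (ii), divide the $d$ indices into groups $I_j$, $j\in\mathcal X'$, of size at most $\delta$. For a fixed $j$, place the points $y_o$, $o\in I_j$, at codewords. Place the other points at distinct vertices outside the unit balls around these codewords, which is possible because $\delta n+d\le2^n$. Then all values, together with the gradients for $o\in I_j$, can be prescribed. This is a polynomial rank condition on the $y_o$, so one choice of points works for every $j$.

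Put $\gamma_o=(\mathbf e_j,y_o)$ for $o\in I_j$. Prescribed $x$-derivatives fix the numbers $G_j(y_o)$. Choose $G_0$ to obtain the prescribed values. Then choose each $G_j$ with these numbers as values and with the required gradients on $I_j$. This proves (I) and (II).

*Step 2: the loadings.* Keep $d_0$ of the points, one for each value of $O$. Set

$$
f_i=s\quad(i\in\mathcal C\cup\mathcal W),\qquad f_j=\gamma_{Oj}\,s\quad(j\in\mathcal X'\cup\mathcal Y).
$$

By (F2), we may subtract constants to put these functions in $V$.

Suppose $\Lambda_S=0$ on all rows (C.3). In the linear sieve, center each $w_j$ to have mean zero, which is allowed by (F2). It suffices to show that the resulting directions vanish.

Below, $x$ is an ordinary formal variable and $t$ is restricted to $\mathcal X'\cup\mathcal Y$. Put

$$
N[w]=\mathbb E[we^{xs+t\cdot f}],\qquad F=N[1].
$$

For $|T|=\nu$, (C.2) shows that the coefficient of $t^T$ in $N[w]$ is

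$$
\sum_op_o\gamma_o^T\big(\eta_o\mu^{(\nu)}+\beta_o\mu^{(\nu+1)}\big),\qquad\gamma_o^T=\prod_{j\in T}\gamma_{oj}. \tag{C.4}
$$

We argue twice by induction on $T$, using the following observation. If $N=\sum_TN_T(x)t^T$ and $N_{T'}=0$ for all proper subsets $T'$ of $T$, then the coefficient of $t^T$ in $N/F$ is $N_T/\mu$.

*Step 3: the items in $\mathcal C\cup\mathcal W$ share one direction.* Take $i\in\mathcal C$, $z\in\mathcal W$, $W\subseteq\mathcal W\setminus\{z\}$ and $T\subseteq\mathcal Y$. Subtract the row $(\mathcal C\setminus\{i\})\cup W\cup\{z\}\cup T$ from the row $\mathcal C\cup W\cup T$. Since $f_i=f_z$, only the cumulant involving $w_i-w_z$ remains.

Thus the coefficient of $t^T$ in $N[w_i-w_z]/F$ has zero $\rho$th derivative at $x=0$, for $\rho=|\mathcal C|-1,|\mathcal C|,|\mathcal C|+1$. Let $\eta,\beta$ belong to $w_i-w_z$. Induction on $T$, with (C.4) and Lemma C.1, gives

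$$
\sum_op_o\eta_o\gamma_o^T=\sum_op_o\beta_o\gamma_o^T=0\qquad(T\subseteq\mathcal Y).
$$

In the linear sieve, the case $T=\emptyset$ also uses the centering to remove a constant $\varphi$. By (II) and (C.2), $w_i=w_z$. Denote the common direction by $\bar w$.

*Step 4: all directions vanish.* Let

$$
N=xN[\bar w]+\sum_{j\in\mathcal X'\cup\mathcal Y}t_jN[w_j].
$$

The first family in (C.3) says that, for $T\in\mathcal D$, the coefficient of $t^T$ in $N/F$ has zero $\rho$th derivative at $0$ for $\rho=|\mathcal C|,\dots,|\mathcal C|+3$.

Let $(\bar\eta,\bar\beta)$ and $(\eta_j,\beta_j)$ be the coefficients (C.2) of $\bar w$ and $w_j$. Define

$$
\bar B_T=\sum_op_o\bar\beta_o\gamma_o^T,\qquad B_T=\sum_op_o\sum_{j\in T}\beta_{jo}\gamma_o^{T\setminus\{j\}},
$$

and define $\bar E_T,E_T$ in the same way from $\bar\eta,\eta_j$. For $|T|=\nu$,

$$
N_T=x\big(\bar E_T\mu^{(\nu)}+\bar B_T\mu^{(\nu+1)}\big)+E_T\mu^{(\nu-1)}+B_T\mu^{(\nu)},
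$$

where the last two terms are absent if $\nu=0$.

In the step sieve this equals $p(B_T+\bar B_Tx)e^x$. Induction and Lemma C.1(a) give $B_T=\bar B_T=0$ on $\mathcal D$. By (I), all directions vanish.

In the linear sieve, integration by parts gives $x\mu^{(\nu)}=e^x-\nu\mu^{(\nu-1)}$ for $\nu\ge1$. For such $\nu$,

$$
N_T=(E_T-\nu\bar E_T)\mu^{(\nu-1)}+\big(B_T-(\nu+1)\bar B_T\big)\mu^{(\nu)}+(\bar E_T+\bar B_T)e^x .
$$

We show inductively that $N_T=0$ and

$$
E_T=\nu\bar E_T,\qquad B_T=(\nu+1)\bar B_T,\qquad\bar E_T+\bar B_T=0. \tag{C.5}
$$

- For $\nu=0$, we have $N_\emptyset=\bar E_\emptyset x\mu+\bar B_\emptyset(e^x-\mu)$, and $\langle x\mu\rangle_\rho=0$ for $\rho\ge2$. Lemma C.1(b) gives $\bar B_\emptyset=0$. Centering then gives $\bar E_\emptyset=0$.
- For $T=\{j\}$, the lemma leaves only a multiple of $\mu$. This multiple is $N_T(0)=\mathbb Ew_j=0$.
- For $\nu\ge2$, the lemma makes all three coefficients zero.

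By Euler's identity for monomials, the middle equation of (C.5) reads

$$
\sum_op_o\Big\{\sum_{j\in T}(\beta_{jo}-\bar\beta_o\gamma_{oj})\gamma_o^{T\setminus\{j\}}-\bar\beta_o\gamma_o^T\Big\}=0\qquad(T\in\mathcal D).
$$

Property (I) gives $\bar\beta=0$ and $\beta_j=0$. The other two equations now give $\bar E_T=E_T=0$, so (I) gives $\bar\eta=0$ and $\eta_j=0$. The lemma follows from (C.2). ∎

## D. Regular sets of items

### D1. Proof of Proposition A.2

Write $\mathcal B=\mathcal B'\cup\{z_1,z_2,z_3,z_4\}$, with $|\mathcal B'|=r+3$. We first study the matrix (C.1) for a larger model with $4K$ attributes, and return to $K$ attributes in the last step.

**Step 1: item columns on $\mathcal B'$.** Let $m$ be the least positive integer with $2^m\ge16Km$. Then $7\le m\le r$ and $2^m<32Km$. With $n=r-m$, condition (1) gives

$$
2^n>6d(m+n)/m. \tag{D.1}
$$

In particular $n\ge3$. Partition $\mathcal B'$ into $\mathcal X,\mathcal Y,\mathcal W$, of sizes $m,n,3$.

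At least $2^{m-1}$ subsets of $\mathcal X$ have size between $3$ and $\lfloor m/2\rfloor+1$. To see this, note that at least half of all subsets have size at most $\lfloor m/2\rfloor$, and that for $m\ge7$,

$$
\binom m{\lfloor m/2\rfloor+1}\ge\binom m3\ge1+m+\binom m2 .
$$

Some Hamming class contains at least $2^{m-1}/(2m)\ge4K$ of these subsets. Choose $\mathcal C^1,\dots,\mathcal C^{4K}$ among them. Their pairwise distances are at least three, and $|\mathcal X\setminus\mathcal C^k|\ge m/3$.

Lemma C.2(ii) applies with $\mathcal C=\mathcal C^k$ and $\mathcal X'=\mathcal X\setminus\mathcal C^k$. Indeed, (D.1) gives $3d/m<2^n/(2n)\le h(n)$, so $\delta\le h(n)$. It also gives

$$
\delta n+d\le n+3d(m+n)/m<n+2^{n-1}\le2^n .
$$

Let $f^k$ be the loadings supplied by the lemma. Define $e_{jk}=-1$ for $j\in\mathcal C^k$, $e_{jk}=1$ for $j\in\mathcal X\setminus\mathcal C^k$, and $e_{jk}=0$ otherwise. For $\epsilon>0$, put

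$$
f_{jk}=\epsilon^{e_{jk}}f^k_j,\qquad w_{jk}=\epsilon^{|\mathcal C^k|+e_{jk}}\,\tilde w_{jk}.
$$

By multilinearity of cumulants, attribute $k$ contributes

$$
\epsilon^{|(S\cap\mathcal X)\triangle\mathcal C^k|}\,\Lambda_S(f^k;\tilde w_k)
$$

to row $S$. On the rows (C.3) belonging to $k$, this exponent is at most one. On the same rows, the exponent of every other attribute is at least two.

Divide each such row by the power of $\epsilon$ belonging to $k$, and let $\epsilon\to0$. The limit is block diagonal, and its blocks are injective by Lemma C.2. For small $\epsilon$, the item columns on $\mathcal B'$ are therefore independent.

**Step 2: item columns on $\mathcal B$.** Keep these loadings, and give $z_1,\dots,z_4$ zero loadings. Consider a relation among the item columns. The rows contained in $\mathcal B'$ force $w_{jk}=0$ for $j\in\mathcal B'$. For $z\in\{z_1,\dots,z_4\}$, the rows $S\cup\{z\}$ give

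$$
\sum_k\operatorname{cum}\big(w_{zk},(f_{ik})_{i\in S}\big)=0\qquad(S\subseteq\mathcal B').
$$

Placing the direction $(w_{zk})_k$ on any single item of $\mathcal B'$ would thus give a relation among the columns of Step 1. Hence $w_{zk}=0$.

**Step 3: correlations between two halves.** Split the attributes into sets $I_1,I_2$ of size $2K$. Let $\mathcal F$ be the linear space of loadings in which $I_1$ does not load on $z_3,z_4$, and $I_2$ does not load on $z_1,z_2$. The point of Step 2 lies in $\mathcal F$. By (F1), throughout $\mathcal F$ all item columns vanish on the rows containing $z_1,\dots,z_4$.

We show that, at some point of $\mathcal F$, the $4K^2$ correlation columns indexed by $I_1\times I_2$ are independent on these rows. Split $\mathcal B'$ into $\mathcal B_1,\mathcal B_2$, each of size at least $(r+2)/2$. By (1), $2^{|\mathcal B_i|}\ge4K$.

Give $k\in I_1$ the loading $g_*$ on $z_1,z_2$, the loading $\zeta_{kj}g_*$ on $j\in\mathcal B_1$, and zero elsewhere. Treat $I_2$ in the same way, using $z_3,z_4$ and $\mathcal B_2$. For $S_i\subseteq\mathcal B_i$, the entry in row $\{z_1,\dots,z_4\}\cup S_1\cup S_2$ and column $(k,k')$ is

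$$
\big(\chi_{|S_1|+2}\,\zeta_k^{S_1}\big)\big(\chi_{|S_2|+2}\,\zeta_{k'}^{S_2}\big).
$$

This matrix is a Kronecker product. Pair the subsets of $\mathcal B_i$ by adding or removing one fixed item. By Lemma C.1(c), at least half of them, hence at least $2K$, have $\chi_{|S_i|+2}\ne0$. Distinct monomials are linearly independent, so each factor has column rank $2K$ for suitable $\zeta$.

By (F3) and block triangularity, there is a point where all item columns and these $4K^2$ correlation columns are jointly independent.

**Step 4: all correlations among $K$ attributes.** Regard all loading coefficients of the $4K$ attributes as indeterminates, and work over their field of rational functions. Let $\mathcal L$ be the span of the item columns. By Step 3, the item columns are independent, and the correlation columns span at least $4K^2$ dimensions modulo $\mathcal L$.

By (C.1), the matrix of the $K$-attribute model consists of the columns involving only attributes $1,\dots,K$. Suppose these columns are dependent. Then $K\ge2$, and one correlation column among them lies in the span of $\mathcal L$ and the other correlation columns among them.

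Permuting the attributes permutes the indeterminates and preserves $\mathcal L$. So the same statement holds for every pair inside every set of $K$ attributes.

Fix a set $I_0$ of $K-2$ attributes. For distinct $a,b\notin I_0$, apply the statement to the pair $\{a,b\}$ inside $I_0\cup\{a,b\}$. All other pairs in this set meet $I_0$. Hence, modulo $\mathcal L$, every correlation column is spanned by those whose pairs meet $I_0$. There are at most $4K(K-2)<4K^2$ such pairs, a contradiction.

The $K$-attribute matrix therefore has a nonzero maximal minor, and $\mathcal B$ is regular. ∎

### D2. Proof of Proposition A.3

Let $\mathcal B=\bigcup_k\mathcal R_k$. Let $\mathcal F$ now be the space of loadings with $f_{jk}=0$ for $j\notin\mathcal R_k$. These loadings respect $\mathbf Q$.

*Item columns.* For each $k$, apply Lemma C.2(i) with $\mathcal C\cup\mathcal W=\mathcal C_k$, $\mathcal Y=\mathcal Y_k$ and $\mathcal X'=\mathcal B\setminus\mathcal R_k$. This gives a point of $\mathcal F$.

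Each row (C.3) for attribute $k$ omits at most four items of $\mathcal C_k$. By Condition 3.1, it contains at least two items outside $\mathcal R_a$, for every $a\ne k$. By (F1), the item columns of all other attributes vanish on it. The item columns are therefore independent at this point.

*Correlation columns.* Fix $k<k'$. By Lemma C.1(c), we can delete at most one item from each of $\mathcal C_k$ and $\mathcal C_{k'}\setminus\mathcal C_k$ to obtain disjoint sets $A,A'$ with $\chi_{|A|}\chi_{|A'|}\ne0$. Put $S=A\cup A'$.

The entry of column $(k,k')$ in row $S$ is a nonzero polynomial on $\mathcal F$. Indeed, it equals $\chi_{|A|}\chi_{|A'|}$ when $k$ has loading $g_*$ on $A$, $k'$ has loading $g_*$ on $A'$, and their other loadings are zero.

The set $S$ omits at most two items of each of $\mathcal C_k$ and $\mathcal C_{k'}$. Every other column involves one or two attributes, and these exclude at least one of $k,k'$. By Condition 3.1, $S$ has at least four items outside the union of their sets $\mathcal R_a$. So every other column vanishes in row $S$ throughout $\mathcal F$, by (F1).

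By (F3), at some point of $\mathcal F$ the item columns are independent and all these distinguished entries are nonzero. The whole matrix has full column rank there. ∎

## E. Proof of Lemma C.1

Define $A_\rho(u)=\langle e^{xu}\rangle_\rho$. This is a monic polynomial of degree $\rho$, and $A_\rho'=\rho A_{\rho-1}$.

We use the following form of Rolle's theorem. Let $H$ be continuously differentiable, with $H(u+1)=\lambda H(u)$ and $\lambda\ne0$. If $H$ has at least $z\ge1$ distinct zeros in $[0,1)$, then so does $H'$. If also $H(0)=H'(0)=0$, then $H'$ has at least $z+1$. Both statements follow by applying Rolle's theorem between successive zeros over one period.

**(a)** Since $\mu=1-p+pe^x$, we have

$$
(1-p)A_\rho(u)+pA_\rho(u+1)=u^\rho .
$$

So $A_\rho(1)=\lambda A_\rho(0)$ for $\rho\ge1$, where $\lambda=-(1-p)/p$. Extend $A_\rho$ from $[0,1)$ by the rule $\tilde A_\rho(u+1)=\lambda\tilde A_\rho(u)$. The extension is of class $C^{\rho-1}$.

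Let the three indices be $\rho,\rho+1,\rho+2$, and put $H=a\tilde A_{\rho+2}+b\tilde A'_{\rho+2}$. This function is of class $C^\rho$. Since $\langle R\rangle_i=aA_i(1)+bA_i'(1)$, the functions $H,H',H''$ all vanish at the integers.

Hence $H''$ has three distinct zeros in $[0,1)$, and so does $H^{(\rho)}$. On that interval $H^{(\rho)}$ is a nonzero constant multiple of $aA_2+2bA_1$, which has degree at most two. Therefore $a=b=0$.

**(b)** Here $\mu=(e^x-1)/x$, and the $A_\rho$ are the Bernoulli polynomials. Their periodic extensions $\tilde A_\rho$ have mean zero for $\rho\ge1$ and are of class $C^{\rho-2}$ for $\rho\ge2$. Put

$$
H_\rho(v)=\int_0^1\varphi(u)\tilde A_\rho(u-v)\,du+c\tilde A_\rho(-v).
$$

These functions are periodic with mean zero. They satisfy $H_\rho(0)=\langle R\rangle_\rho$ for $\rho\ge2$, and $H_\rho'=-\rho H_{\rho-1}$ for $\rho\ge3$. On $(0,1)$, direct differentiation gives

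$$
H_2'=-2H_1,\qquad H_1'=\psi:=\varphi-\int_0^1\varphi-c .
$$

Suppose the indices $\rho,\dots,\rho+\ell-1$ give zero. The function $H_{\rho+\ell-1}$ vanishes at $0$. Having mean zero, it also vanishes somewhere in $(0,1)$. Repeated use of Rolle's theorem gives $\ell+1$ distinct zeros of $H_\rho$ in $[0,1)$, and then $\ell+1$ distinct zeros of $H_2$.

If $\ell=4$, the five zeros of $H_2$ give three distinct zeros of $\psi$ in $(0,1)$. If $\ell=3$ and $c=0$, then $H_2$ is continuously differentiable on the whole line. So $H_1$ is continuous and has four distinct zeros in $[0,1)$, and again $\psi$ has three in $(0,1)$.

The polynomial $\psi$ has at most three nonzero terms. By Descartes' rule of signs, it has at most two positive zeros unless it is identically zero. Hence $\psi=0$. Thus $\varphi$ is constant, and then $c=0$.

**(c)** In the step sieve take $g_*=s$. Then $\mathbb E[Ze^{xs}]=\mathbb E[Zs](e^x-1)$, so

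$$
\chi_\rho=\mathbb E[Zs]\,(\lambda-1)A_\rho(0),
$$

where $\mathbb E[Zs]>0$ and $\lambda<0$. Suppose $A_\rho(0)=A_{\rho+1}(0)=0$. Rolle's theorem gives two distinct zeros of $\tilde A_\rho$ in $[0,1)$, and then two of $A_1$. This is impossible for a polynomial of degree one.

In the linear sieve take $g_*(u)=u$. Then $\chi_\rho=\int_0^1\Phi^{-1}(u)A_\rho(u)\,du$. For odd $\rho$, the Bernoulli polynomial $A_\rho$ is antisymmetric about $1/2$ and has no zero in $(0,1/2)$ (Olver et al., 2010, Chapter 24). The function $\Phi^{-1}$ has the same two properties. The integrand therefore has one strict sign almost everywhere, and $\chi_\rho\ne0$ for every odd $\rho$. ∎
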